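# DISCRETE PIECEWISE MONOTONIC APPROXIMATION BY A NONSEPARABLE DISTANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The closest vector to $n$ data that has at most $k$ monotonic sections can be found by dynamic programming, provided that the distance is a sum of convex functions of the individual errors. We study distance functions that couple the errors arbitrarily, assuming that they are smooth and strongly convex with condition number $\kappa$. An algorithm is developed that, after a polynomial amount of work, gives a vector with $O(\kappa k\log(en/k))$ sections that is at least as close to the data as the best vector with $k$ sections. A matching lower bound holds when $\kappa$ is bounded away from one, $k\ge3$ and $n/k\ge C\kappa^{16}$. Then every method that uses function values and gradients, and that achieves the same accuracy with a sufficiently small constant fraction of this number of sections, needs $(n/k)^{\Omega(k/\kappa^2)}$ evaluations. If only $k$ sections are allowed, then ordinary least squares is within a factor $\kappa$ of the optimum, and no smaller factor can be guaranteed by subexponentially many evaluations. For explicitly given quadratic distance functions and any fixed $\kappa>1$, the logarithmic factor is necessary in polynomial time unless P = NP.

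*Key words and phrases.* Data smoothing, piecewise monotonic approximation, correlated errors, distance function, computational complexity.

## 1. INTRODUCTION

A bound on the number of turning points is a way of smoothing data that requires no parametric model. Demetriou and Powell [7] showed that the resulting least squares problem can be solved efficiently in spite of its many local minima. Demetriou [6] extended their theory to sums of strictly convex functions of the individual errors. Both papers rely on the fact that the sections of an optimal approximation can be calculated separately. This property is lost when the distance function couples different errors, as it does for correlated errors, indirect measurements and smooth roughness penalties. Here we determine what can be calculated efficiently without it.

Let $\varphi\in\mathbb R^n$ be the data. As in [6], $\mathbb Y(k,n)$ is the set of vectors with at most $k$ monotonic sections, the first being increasing and possibly degenerate. Equivalently, $y\in\mathbb Y(k,n)$ if there are signs $\sigma_i=\pm1$ such that

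$$\sigma_i(y_{i+1}-y_i)\ge0,\qquad i=1,\dots,n-1,\tag{1.1}$$

and the sequence $(+1,\sigma_1,\dots,\sigma_{n-1})$ changes sign at most $k-1$ times. We assume $k<n$. Monotonicity is meant in the weak sense, intervals consist of integers, and $\|\cdot\|$ is the Euclidean norm.

For $\kappa\ge1$, we let $\mathbb F(\kappa)$ be the set of differentiable functions $\Phi:\mathbb R^n\to\mathbb R$ whose least value is $\Phi(\varphi)=0$ and that satisfy

$$\|v-x\|^2\le\Phi(v)-\Phi(x)-\langle\nabla\Phi(x),v-x\rangle\le\kappa\|v-x\|^2,\qquad x,v\in\mathbb R^n.\tag{1.2}$$

The main example is $\Phi(y)=(\varphi-y)^TQ(\varphi-y)$, where $Q$ is the inverse covariance matrix of the errors, scaled to have least eigenvalue one. Then $\kappa$ is the condition number of $Q$. More generally, every strongly convex objective with a Lipschitz gradient takes the form (1.2) after scaling and subtraction of a constant, $\varphi$ being its unconstrained minimizer. The nondifferentiable functions that are allowed in [6] are not included.

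We write

$$\Gamma=\min\{\Phi(y):y\in\mathbb Y(k,n)\},$$

and we let $y^*$ attain this value. There are two immediate approaches to the problem. One is to solve a convex program for each sign sequence, the number of sequences being at most $(en/k)^k$. The other is to ignore the coupling and calculate a least squares approximation $w$ from $\mathbb Y(k,n)$ to $\varphi$, which takes $O(n^2+kn\log n)$ operations [7]. Condition (1.2) gives

$$\Phi(w)\le\kappa\|w-\varphi\|^2\le\kappa\|y^*-\varphi\|^2\le\kappa\Gamma.\tag{1.3}$$

We know of no stronger earlier guarantee for general $k$ and $\Phi$. Sysoev and Burdakov [14] treat a quadratic roughness penalty when $k=1$, and Agarwal, Phillips and Sadri [1] treat Lipschitz constraints when $k\le2$. Davies and Kovac [5] and Kovac [10] control the extrema through particular convex penalties, which is a different task from minimizing a given $\Phi$.

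The closest results belong to sparse approximation, where one competes with the best vector that has $k$ nonzero components by using more of them. This idea is due to Natarajan [11], and it was developed by Shalev-Shwartz, Srebro and Zhang [13] and by Jain, Tewari and Kar [9]. Axiotis and Sviridenko [2] showed that $O(\kappa k)$ components suffice. These arguments use the sparsity of a combination of two sparse vectors. There is no such property here, because every vector in $\mathbb R^n$ is the sum of an increasing and a decreasing vector.

Our main conclusion is that the number of sections needed to reach the value $\Gamma$ efficiently has the order

$$\kappa\,k\log(en/k).\tag{1.4}$$

In §2 we prove an inequality that takes the place of the separation of the sections. It leads in §3 to an algorithm that attains (1.4) for every $\Phi\in\mathbb F(\kappa)$ (Theorem 1). In §4 we show that methods based on values and gradients cannot improve on (1.4) without $(n/k)^{\Omega(k/\kappa^2)}$ evaluations, when $\kappa$ is bounded away from one, $k\ge3$ and $n/k\ge C\kappa^{16}$ (Theorem 2). We also show that, with $k$ sections, they cannot improve the factor in (1.3) without exponentially many evaluations (Theorem 3). These two bounds need no complexity hypothesis. In §5 we prove that removing the logarithm is NP-hard for explicitly given quadratic functions (Theorem 4). Some remarks follow in §6, and an appendix treats the easier case of short range coupling.

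## 2. THE FUNDAMENTAL INEQUALITY

This section bounds the advantage that $y^*$ can derive from having its turning points in unknown positions.

A *frame* $\mathcal P$ is a partition of $[1,n]$ into intervals, each labelled increasing or decreasing. We let $\mathbb K(\mathcal P)$ be the closed convex cone of vectors that have the labelled monotonicity on each interval, with no constraints between different intervals. The Euclidean projection onto $\mathbb K(\mathcal P)$ is obtained in $O(n)$ operations by pooling adjacent violators [3].

Every vector in $\mathbb Y(k,n)$ lies in the cone of a frame with at most $k$ intervals. Conversely, if $\mathcal P$ has $q$ intervals, then

$$\mathbb K(\mathcal P)\subset\mathbb Y(2q,n),\tag{2.1}$$

because the signs in (1.1) can be constant within each interval and only $q-1$ other differences remain.

An interval is *dyadic* if it has the form $[a2^b+1,(a+1)2^b]\subset[1,n]$, where $a,b\ge0$ are integers. We define

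$$\rho(r)=\max_{I\text{ dyadic}}|I|^{-1/2}\Big|\sum_{i\in I}r_i\Big|,\qquad\Lambda=196\,k\log(en/k).$$

The first quantity is the multiresolution statistic used in [5]. An interval of length $l$ is a disjoint union of dyadic intervals, at most two of each length. Since $2/(1-2^{-1/2})<7$, it follows that

$$\Big|\sum_{i\in I}r_i\Big|\le7\rho(r)|I|^{1/2}\quad\text{for every interval }I.\tag{2.2}$$

**Lemma 1.** *Let $\mathcal P_0$ be a frame with at most $k$ intervals, and let $w\in\mathbb K(\mathcal P_0)$. If $\langle r,v\rangle\le0$ for all $v\in\mathbb K(\mathcal P_0)$, then*

$$\langle r,y\rangle\le\rho(r)\,\Lambda^{1/2}\,\|y-w\|\quad\text{for all }y\in\mathbb Y(k,n).\tag{2.3}$$

*Proof.* We choose a frame with at most $k$ intervals whose cone contains $y$. Its common refinement with $\mathcal P_0$ has $q\le2k$ intervals. On each such interval $P$ we define $v$ as follows. If the two frames give $P$ opposite labels, then $v_i=w_i$. If they give the same label, then $v_i$ is the real number between $\min_Pw$ and $\max_Pw$ that is nearest to $y_i$.

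In both cases $v$ is monotonic on $P$ in the direction given by $\mathcal P_0$, and its values lie between $\min_Pw$ and $\max_Pw$. Within an interval of $\mathcal P_0$, these ranges are ordered in the same direction. Hence $v\in\mathbb K(\mathcal P_0)$, and $u=y-v$ satisfies $\langle r,y\rangle\le\langle r,u\rangle$.

By construction $|u_i|\le|y_i-w_i|$. Further, $u$ is monotonic on each $P$. Indeed, in the first case $y$ and $-w$ have the same direction, and in the second case $u_i$ is an increasing function of $y_i$. Thus the positive and negative parts of $u$ on $P$ are nonnegative monotonic vectors.

Let $a$ be one of these $2q$ vectors. We number its components from the appropriate end of $P$, so that $a_1\ge\dots\ge a_{|P|}\ge a_{|P|+1}=0$. Summation by parts and (2.2) give

$$|\langle r,a\rangle|\le7\rho(r)\sum_{l=1}^{|P|}(a_l-a_{l+1})\sqrt l=7\rho(r)\sum_{l=1}^{|P|}a_l\big(\sqrt l-\sqrt{l-1}\big)\le7\rho(r)\|a\|\big(1+\log|P|\big)^{1/2},$$

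where the last step uses $\sqrt l-\sqrt{l-1}\le l^{-1/2}$ and the Cauchy–Schwarz inequality.

By the concavity of the logarithm, and because $q\log(en/q)$ increases for $1\le q\le n$,

$$\sum_P(1+\log|P|)\le q\log(en/q)\le2k\log(en/k).$$

Adding the $2q$ bounds and applying Cauchy–Schwarz again, we obtain

$$\langle r,u\rangle\le7\rho(r)\big(4k\log(en/k)\big)^{1/2}\|u\|,$$

which implies (2.3). $\square$

The lemma says that, if a residual is well correlated with a feasible vector near $w$, then its sum over a single dyadic interval is large. This can be exploited by the following procedure, which adds at most two intervals to a frame.

**Algorithm 1** (Refinement of a frame $\mathcal P$ and a vector $x\in\mathbb K(\mathcal P)$).

*Step 1.* Set $z=x-\nabla\Phi(x)/(2\kappa)$. Calculate the projection $p$ of $z$ onto $\mathbb K(\mathcal P)$, and set $r=z-p$.

*Step 2.* Find a dyadic interval $I$ that attains $\rho(r)$. Obtain $x^+$ from $p$ by adding the mean of $r$ over $I$ to the components in $I$.

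*Step 3.* Obtain $\mathcal P^+$ by cutting the intervals of $\mathcal P$ at the two ends of $I$, keeping their labels. $\square$

The procedure requires one gradient and $O(n)$ operations. It gives $x^+\in\mathbb K(\mathcal P^+)$ and $\mathbb K(\mathcal P)\subset\mathbb K(\mathcal P^+)$.

**Lemma 2.** *Let $w$ and $\mathcal P_0$ be as in Lemma 1, and let $\mathbb K(\mathcal P_0)\subset\mathbb K(\mathcal P)$. Then, for every $\theta$ with $0\le\theta\le1$, Algorithm 1 gives*

$$\Phi(x^+)-\Gamma\le(1-\theta)(\Phi(x)-\Gamma)-\theta(1-\kappa\theta)\|x-y^*\|^2+\theta^2\kappa\Lambda\|w-y^*\|^2.\tag{2.4}$$

*Proof.* We write $\rho=\rho(r)$, $D=\|w-y^*\|^2$ and $v=(1-\theta)x+\theta y^*$. Since $p$ is a projection onto a convex cone, $\langle r,p\rangle=0$ and $r$ has a nonpositive scalar product with every vector of $\mathbb K(\mathcal P)$. Hence $\langle r,x\rangle\le0$, and Lemma 1 gives $\langle r,y^*\rangle\le\rho\sqrt{\Lambda D}$. Therefore

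$$\|z-v\|^2\ge\|r\|^2-2\langle r,v-p\rangle\ge\|r\|^2-2\theta\rho\sqrt{\Lambda D}\ge\|r\|^2-\rho^2-\theta^2\Lambda D.$$

Step 2 gives $\|z-x^+\|^2=\|r\|^2-\rho^2$. Thus $\|z-x^+\|^2\le\|z-v\|^2+\theta^2\Lambda D$.

The function $y\mapsto\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+\kappa\|y-x\|^2$ is an upper bound on $\Phi(y)$, and it differs from $\kappa\|z-y\|^2$ by a constant. Comparing its values at $x^+$ and $v$, we find

$$\Phi(x^+)\le\Phi(x)+\theta\langle\nabla\Phi(x),y^*-x\rangle+\kappa\theta^2\|y^*-x\|^2+\theta^2\kappa\Lambda D.$$

By (1.2), the scalar product is at most $\Gamma-\Phi(x)-\|y^*-x\|^2$, and (2.4) follows. $\square$

The vector $v$ in this proof may have very many sections. It is used only for comparison and is never calculated.

## 3. ATTAINING THE OPTIMAL VALUE

This section combines Algorithm 1 with the least squares calculation of [7]. The last term of (2.4) is small when $w$ is near $y^*$. We show that a sequence of refinements either reaches the value $\Gamma$ or supplies a new $w$ that is twice as near. In the second case all the cuts can be discarded, so the number of sections does not grow with the required accuracy.

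**Algorithm 2** (Piecewise monotonic approximation for $\Phi\in\mathbb F(\kappa)$).

*Step 0.* Set $s=\lceil128\kappa\Lambda\rceil$. If $s\ge n$, return $\varphi$. Otherwise let $w$ be a least squares approximation from $\mathbb Y(k,n)$ to $\varphi$.

*Step 1.* Start from $x^{(0)}=w$ and a frame with at most $k$ intervals whose cone contains $w$. Apply Algorithm 1 successively $3s$ times, which gives $x^{(1)},\dots,x^{(3s)}$. Record $x^{(3s)}$.

*Step 2.* Let $\bar x$ be the mean of $x^{(2s)},\dots,x^{(3s-1)}$. Replace $w$ by a least squares approximation $w^+$ from $\mathbb Y(k,n)$ to $\bar x$. Return to Step 1, unless it has been executed $\lceil2\log_2n\rceil+1$ times.

*Step 3.* Let $x$ be the recorded vector with the least value of $\Phi$, and let $i$ maximize $|\partial_i\Phi(x)|$. Subtract $\partial_i\Phi(x)/(2\kappa)$ from $x_i$, and return the resulting vector $y$. $\square$

The recurrence in the next proof is of a kind that is familiar from the method of Frank and Wolfe [8]; see also [13].

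**Lemma 3.** *Consider one execution of Steps 1 and 2, and let $D=\|w-y^*\|^2$. Either $\Phi(x^{(3s)})\le\Gamma$, or*

$$\Phi(x^{(3s)})\le\Gamma+2\kappa\Lambda D\quad\text{and}\quad\|w^+-y^*\|^2\le D/4.\tag{3.1}$$

*Proof.* Let $g_j=\Phi(x^{(j)})-\Gamma$ and $\Theta=\kappa\Lambda D$. The choice $\theta=0$ in (2.4) shows that $g_j$ is decreasing, so we may assume that all $g_j$ are positive. The choice $\theta=1$ gives $g_1\le(\kappa-1)D+\Theta\le2\Theta$. This proves the first part of (3.1), and it shows that $\Theta>0$.

For $0\le\theta\le1/(2\kappa)$, inequality (2.4) implies

$$g_{j+1}\le(1-\theta)g_j-\tfrac12\theta\|x^{(j)}-y^*\|^2+\theta^2\Theta.\tag{3.2}$$

We make three choices of $\theta$.

First, if $g_j\ge\Theta/\kappa$, then $\theta=1/(2\kappa)$ gives $g_{j+1}\le(1-1/(4\kappa))g_j$. Since $\kappa\le s<n$ and $\Lambda\ge\log(en)$, we have $s-1\ge4\kappa\log(2\kappa)$. Therefore $g_s\le\Theta/\kappa$.

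Second, for $j\ge s$ the value $\theta=g_j/(2\Theta)$ is admissible. It gives $g_{j+1}\le g_j-g_j^2/(4\Theta)$, and hence $1/g_{j+1}\ge1/g_j+1/(4\Theta)$. Thus $g_{2s}\le4\Theta/s$.

Third, we put $\theta=2/s$ and sum (3.2) over $2s\le j<3s$. By convexity and the positivity of the $g_j$,

$$\|\bar x-y^*\|^2\le\frac1s\sum_{j=2s}^{3s-1}\|x^{(j)}-y^*\|^2\le g_{2s}+\frac{4\Theta}s\le\frac{8\Theta}s\le\frac D{16}.$$

Finally, $\|w^+-\bar x\|\le\|y^*-\bar x\|$ because $y^*\in\mathbb Y(k,n)$. Hence $\|w^+-y^*\|\le2\|\bar x-y^*\|$, which completes the proof. $\square$

**Theorem 1.** *Given $\varphi$, $k$, $\kappa$ and any $\Phi\in\mathbb F(\kappa)$, Algorithm 2 returns a vector $y$ with $O(\kappa k\log(en/k))$ monotonic sections that satisfies*

$$\Phi(y)\le\min\{\Phi(v):v\in\mathbb Y(k,n)\}.$$

*It uses $O(\log n)$ least squares calculations on $\mathbb Y(k,n)$ and $O(\min\{n,\kappa k\log(en/k)\}\log n)$ evaluations of $\Phi$ or its gradient, with $O(n)$ further arithmetic operations per evaluation. All the constants are absolute.*

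*Proof.* If $s\ge n$, then $\varphi\in\mathbb Y(s,n)$ and $\Phi(\varphi)=0$. We therefore assume $s<n$.

The initial $w$ satisfies $\|w-y^*\|^2\le4\|\varphi-y^*\|^2\le4\Gamma$. If the first alternative of Lemma 3 ever occurs, then $\Phi(x)\le\Gamma$ in Step 3. Otherwise the last execution of Step 1 has $D\le4\Gamma/n^4$, so that $\Phi(x)\le\Gamma+8\kappa\Lambda\Gamma/n^4$. Since $\kappa\le8\kappa\Lambda<n$, in both cases

$$\Phi(x)\le\Big(1+\frac1{\kappa n}\Big)\Gamma.\tag{3.3}$$

The left inequality of (1.2), with $v=\varphi$, implies $\|\nabla\Phi(x)\|^2\ge4\Phi(x)$. The right inequality shows that Step 3 reduces $\Phi$ by at least $\|\nabla\Phi(x)\|^2/(4\kappa n)$. Hence

$$\Phi(y)\le\Big(1-\frac1{\kappa n}\Big)\Phi(x)\le\Gamma.\tag{3.4}$$

The vector $y$ lies in the cone of a frame with at most $k+6s+2$ intervals. By (2.1) it has at most $2k+12s+4$ sections. The bounds on the work follow by counting the steps. $\square$

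## 4. LOWER BOUNDS ON THE NUMBER OF EVALUATIONS

This section shows that both factors $\kappa$ and $\log(en/k)$ in Theorem 1 are necessary. A *method with $T$ evaluations* is given $\varphi$, $k$ and $\kappa$. It obtains $\Phi$ and $\nabla\Phi$ at no more than $T$ adaptively chosen points, and then returns a vector. It may be randomized, and its other work is not restricted.

The logarithm arises because a single monotonic section can hold logarithmically many nearly orthogonal steps.

**Lemma 4.** *For every $\eta>0$ there is an integer $B\ge2$ with the following property. For each $\ell\ge1$, some interval of at most $B^\ell$ points has a partition into consecutive intervals $G_1,\dots,G_{2\ell}$, and carries rational vectors $h_j$ and $b_j$, $1\le j\le2\ell$, such that:*

(i) *$h_j$ is a unit vector with support $G_j$ and sum zero, and $\langle h_j,y\rangle\le0$ whenever $y$ is increasing on $G_j$;*

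(ii) *$b_j$ is decreasing, and $b_j-h_j$ is orthogonal to every $h_i$;*

(iii) *$\|\sum_jc_j(b_j-h_j)\|^2\le\eta^2\sum_jc_j^2$ for all real $c_j$.*

*Proof.* We choose positive integers with $a_1^2+a_2^2=a_3^2$ and $a_1/a_2\le\eta/2$. Then we choose an integer $\lambda\ge2$ with $a_3^2/(a_1a_2(\lambda-1))\le\eta/2$. We give $G_j$ exactly $a_3^2\lambda^{2j}$ points, and we call the first $a_1^2\lambda^{2j}$ of them its head. The value $B=2a_3^2\lambda^4$ is sufficient.

Let $h_j$ equal $a_2/(a_1a_3\lambda^j)$ on the head and $-a_1/(a_2a_3\lambda^j)$ on the rest of $G_j$. It has norm one and sum zero. Further, $\langle h_j,y\rangle$ is a positive multiple of the mean of $y$ on the head minus its mean on the rest. This proves (i).

Let $b_j$ equal $a_3/(a_1a_2\lambda^j)$ on $G_1,\dots,G_{j-1}$ and on the head of $G_j$, and zero elsewhere. It is decreasing. If $\chi_i$ is the indicator of $G_i$ scaled to unit norm, then

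$$b_j-h_j=\frac{a_1}{a_2}\chi_j+\frac{a_3^2}{a_1a_2}\sum_{i<j}\lambda^{i-j}\chi_i.$$

The $\chi_i$ are orthonormal and orthogonal to all the $h_j$, which gives (ii). The matrix of the coefficients is nonnegative, and its row and column sums are at most $\eta$. Its spectral norm is therefore at most $\eta$, which is (iii). $\square$

We call such an interval a *ladder*, and we call the sets $G_{2j-1}\cup G_{2j}$, $1\le j\le\ell$, its *rungs*. On a ladder we use the increasing vector $x^\circ$ and the data $\varphi$ that are given, up to a common additive constant, by

$$x^\circ=-\sum_{j\text{ odd}}b_j,\qquad\varphi=x^\circ+\sum_{j\text{ even}}h_j.\tag{4.1}$$

Then $\langle h_j,\varphi\rangle=(-1)^j$, and property (i) implies

$$\begin{aligned}\langle h_{2j},\varphi-y\rangle&\ge1&&\text{if $y$ is increasing on rung }j,\\\langle-h_{2j-1},\varphi-y\rangle&\ge1&&\text{if $y$ is decreasing on rung }j.\end{aligned}\tag{4.2}$$

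Moreover, among any collection of disjoint rungs, a vector of $\mathbb Y(K,n)$ fails to be monotonic on at most $K-1$, because each failure requires a sign change in (1.1).

The next lemma conceals one direction of small curvature. Hiding a direction from an oracle is a standard technique, for which see Nemirovsky and Yudin [12].

**Lemma 5.** *Let $0<\delta<1$ and $\beta\ge1$ satisfy $\beta+(\beta-1)\delta\le\kappa$, and let $M\ge(16e)^2\delta^{-8}$ be an integer. Let the vectors $u_{g,i}$, $1\le g\le m$, $1\le i\le M$, be orthonormal. For $\omega\in\{1,\dots,M\}^m$ put $u_\omega=m^{-1/2}\sum_gu_{g,\omega_g}$. Suppose that $x^\circ$ satisfies $\langle\varphi-x^\circ,u_\omega\rangle\le\delta\|\varphi-x^\circ\|$ for every $\omega$, and define*

$$\Phi_\omega(y)=\beta\|y-\varphi\|^2-(\beta-1)\big(\langle y-x^\circ,u_\omega\rangle-\delta\|y-x^\circ\|\big)_+^2.$$

*Then $\Phi_\omega\in\mathbb F(\kappa)$, and every positive multiple $d$ of $u_\omega$ satisfies*

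$$\Phi_\omega(x^\circ+d)\le\beta\|\varphi-x^\circ\|^2-2\beta\langle\varphi-x^\circ,d\rangle+(1+2\beta\delta)\|d\|^2.\tag{4.3}$$

*Further, for every method with $T$ evaluations there is an $\omega$ such that the vector $y$ returned for $\Phi_\omega$ satisfies $\Phi_\omega(y)=\beta\|y-\varphi\|^2$, except with probability at most $(T+1)M^{-\delta^2m/8}$.*

*Proof.* Let $\psi(v)=\langle v,u_\omega\rangle-\delta\|v\|$. The function $\psi_+^2$ is continuously differentiable, and it vanishes with its gradient outside the convex set where $\psi>0$. On that set we have $\psi(v)\le\|v\|$ and

$$\|\nabla\psi(v)\|^2=1-2\delta\langle v,u_\omega\rangle/\|v\|+\delta^2\le1,$$

and the eigenvalues of $\nabla^2\psi(v)$ lie between $-\delta/\|v\|$ and $0$. Hence the eigenvalues of the Hessian of $\psi^2$ lie between $-2\delta$ and $2$ there.

It follows that, along any line traversed at unit speed, the second derivative of $\Phi_\omega$ lies between $2$ and $2\kappa$, apart from at most two points. This gives (1.2). The assumption on $x^\circ$ makes $\Phi_\omega$ and its gradient vanish at $\varphi$, so $\Phi_\omega\in\mathbb F(\kappa)$. Inequality (4.3) follows from $\beta-(\beta-1)(1-\delta)^2\le1+2\beta\delta$.

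Now let $\omega$ be uniformly distributed, and let $v$ be a fixed unit vector. We call $(g,i)$ heavy if $\langle v,u_{g,i}\rangle>\delta/(2\sqrt m)$. There are at most $4m/\delta^2$ heavy pairs. If $\omega$ selects $t'$ of them, then the Cauchy–Schwarz inequality gives $\langle v,u_\omega\rangle\le\delta/2+\sqrt{t'/m}$. Therefore $\langle v,u_\omega\rangle>\delta$ requires $t'\ge t=\lceil\delta^2m/4\rceil$. Any $t$ given pairs are all selected with probability at most $M^{-t}$. Using $\binom Ht\le(eH/t)^t$, we obtain

$$\Pr\{\langle v,u_\omega\rangle>\delta\}\le(16e\delta^{-4})^tM^{-t}\le M^{-\delta^2m/8}.\tag{4.4}$$

We fix the random choices of the method and run it on the function $\beta\|y-\varphi\|^2$. Its evaluation points and its result are at most $T+1$ vectors that do not depend on $\omega$. By (4.4), they all satisfy $\psi(y-x^\circ)\le0$, except with the stated probability. In that event the run on $\Phi_\omega$ is identical, and the two functions agree at the result. Averaging over the random choices provides a fixed $\omega$ with the required property. $\square$

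**Theorem 2.** *For every $\kappa_0>1$ there are constants $c,C>0$ with the following property. Let $\kappa\ge\kappa_0$, $k\ge3$ and $n/k\ge C\kappa^{16}$. For every method with $T$ evaluations there are data $\varphi$ and a function $\Phi\in\mathbb F(\kappa)$ for which the probability of returning a vector $y$ with $\Phi(y)\le\Gamma$ and at most $c\,\kappa k\log(en/k)$ monotonic sections does not exceed*

$$(T+1)\,(n/k)^{-ck/\kappa^2}.$$

*Proof.* Let $\beta=(\kappa+1)/2$ and $\beta_0=(\kappa_0+1)/2$. We choose $0<\eta<1$, depending only on $\kappa_0$, such that

$$(1+\eta)^2(1+\beta_0^{-2})\le2-\eta.\tag{4.5}$$

We take $B$ from Lemma 4 and set

$$\delta=\frac\eta{2\beta},\qquad m=\Big\lfloor\frac{k-1}2\Big\rfloor,\qquad M=\big\lfloor\sqrt{n/k}\big\rfloor,\qquad\ell=\Big\lfloor\frac{\log(n/k)}{2\log B}\Big\rfloor.$$

If $C$ is large, then $M\ge(16e)^2\delta^{-8}$ and

$$m\ge k/4,\qquad M\ge(n/k)^{1/4},\qquad\ell\ge\frac{\log(en/k)}{4\log B}.\tag{4.6}$$

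There is room in $[1,n]$ for $mM$ consecutive ladders, which we divide into $m$ groups of $M$. We define $x^\circ$ and $\varphi$ by (4.1), choosing the additive constants so that $x^\circ$ is increasing throughout. Any remaining components of both vectors are given one large value. Thus $\|\varphi-x^\circ\|^2=mM\ell$. By (4.2),

$$\|y-\varphi\|^2\ge mM\ell-K+1,\qquad y\in\mathbb Y(K,n).\tag{4.7}$$

On the $i$th ladder of group $g$ we define

$$d_{g,i}=\sum_{j\text{ odd}}b_j+\beta\sum_{j\text{ even}}b_j,$$

and we extend it by zero. These vectors have disjoint supports and equal norms, and we let $u_{g,i}$ be their normalizations. Since $u_\omega$ is supported on $m$ ladders,

$$\langle\varphi-x^\circ,u_\omega\rangle\le\sqrt{m\ell}\le\delta\|\varphi-x^\circ\|.$$

Hence Lemma 5 applies.

Let $d=\sum_gd_{g,\omega_g}$. On each selected ladder, $x^\circ+d$ is a constant plus $\beta\sum_{j\text{ even}}b_j$, so it is decreasing. Elsewhere it equals $x^\circ$. Its signs in (1.1) can therefore be chosen with at most $m$ negative runs, which gives $x^\circ+d\in\mathbb Y(2m+1,n)\subset\mathbb Y(k,n)$. Lemma 4 provides

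$$\langle\varphi-x^\circ,d\rangle=\beta m\ell,\qquad\|d\|^2\le(1+\eta^2)(1+\beta^2)m\ell.$$

It follows from (4.3) and (4.5) that the optimal value for $\Phi_\omega$ satisfies

$$\Gamma\le\beta mM\ell-2\beta^2m\ell+(2-\eta)\beta^2m\ell=\beta(mM\ell-\eta\beta m\ell).$$

Comparing this with (4.7), we see that $\beta\|y-\varphi\|^2>\Gamma$ for every $y$ with at most $\eta\beta m\ell$ sections. For the $\omega$ of Lemma 5, the method therefore succeeds with this number of sections with probability at most $(T+1)M^{-\delta^2m/8}$. The theorem follows from (4.6) and $\kappa/2\le\beta\le\kappa$. $\square$

Thus, in the stated range, the order (1.4) is optimal among methods with polynomially many evaluations whenever $k\log(n/k)/(\kappa^2\log n)\to\infty$. For fixed $\kappa$, a sufficiently large constant reduction in the number of sections raises the cost from polynomial to $(n/k)^{\Omega(k)}$. Apart from the constant in the exponent, this is the number of all the possible sign sequences.

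The same lemma settles the case in which no additional sections are allowed.

**Theorem 3.** *Let $1\le\alpha<\kappa$. There are a constant $c>0$ and infinitely many pairs $(n,k)$ with the following property. For every method with $T$ evaluations there are data $\varphi$ and a function $\Phi\in\mathbb F(\kappa)$ for which the probability of returning $y\in\mathbb Y(k,n)$ with $\Phi(y)\le\alpha\Gamma$ does not exceed $(T+1)e^{-cn}$.*

*Proof.* We put $\beta=1+(\kappa-1)/(1+\delta)$, where $\delta$ is so small that $\beta>\alpha(1+2\beta\delta)$, and we fix $M$ as in Lemma 5. For any $m\ge1$, let $N=mM$, $n=2N$ and $k=2(N-m)+1$. The data are

$$\varphi_{2i-1}=ni+1,\qquad\varphi_{2i}=ni-1,\qquad i=1,\dots,N.$$

We claim that $\|y-\varphi\|^2\ge2m$ for every $y\in\mathbb Y(k,n)$. If $y_{2i+1}\le y_{2i}$ for some $i$, then these two components contribute at least $(n+2)^2/2\ge2m$. Otherwise all negative differences of $y$ belong to different negative runs of signs, and there are at most $N-m$ such runs. Then at least $m$ pairs satisfy $y_{2i-1}\le y_{2i}$, and each contributes at least $2$.

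We divide the $N$ pairs into $m$ groups of $M$. We apply Lemma 5 with $x^\circ=\varphi$, letting $u_{g,i}$ equal $(-1,1)/\sqrt2$ on its pair and zero elsewhere. Adding $d=\sqrt{2m}\,u_\omega$ to $\varphi$ levels $m$ pairs, so $\varphi+d\in\mathbb Y(k,n)$. Hence (4.3) gives $\Gamma\le2m(1+2\beta\delta)$.

Except with probability at most $(T+1)M^{-\delta^2m/8}$, a returned vector in $\mathbb Y(k,n)$ has $\Phi_\omega(y)\ge2m\beta>\alpha\Gamma$. Since $m=n/(2M)$, the proof is complete. $\square$

In view of (1.3), the least squares algorithm of [7] therefore has the best worst case factor on $\mathbb F(\kappa)$ among methods that keep $k$ sections and use subexponentially many evaluations, although it never evaluates $\Phi$.

## 5. THE QUADRATIC CASE

This section shows that the logarithm is still needed when nothing is hidden. We let $\Phi(y)=(\varphi-y)^TQ(\varphi-y)$, where $\varphi$ and the symmetric matrix $Q$ are given explicitly and are rational.

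For rational $\kappa$, Algorithm 2 then runs in polynomial time in the bit model too. Indeed, its vectors are formed by a polynomial number of additions, multiplications by $Q/\kappa$ and averages of at most $n$ terms, so a common denominator grows by only polynomially many bits at each step.

We use the following consequence of the inapproximability of the maximum cut problem, due to Berman and Karpinski [4]. There is a constant $0<\varepsilon\le1$ such that, given a graph with $N$ vertices and maximum degree three and a number $U\le3N/2$, it is NP-hard to distinguish between these cases:

(a) some bipartition of the vertices leaves at most $U$ edges uncut;

(b) every bipartition leaves at least $U+\varepsilon N$ edges uncut.

**Theorem 4.** *For every $\kappa>1$ there is a constant $c>0$ such that the following task is NP-hard. Given $k$, $\varphi$ and $Q$, with the eigenvalues of $Q$ between $1$ and $\kappa$, find a vector $y$ that has at most $k+ck\log(en/k)$ monotonic sections and satisfies $\Phi(y)\le(1+c)\Gamma$.*

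*Proof.* We fix positive rational numbers $t$ and $\eta$ with $t\le\min\{\kappa-1,\varepsilon/24\}$ and $2\eta^2\le t\varepsilon/24$. We may assume that $N$ is large. Let $\ell=\lceil\log N\rceil$ and $k=2N$. We give each vertex $v$ a ladder with the data (4.1), and we denote its vectors by $h_{v,j}$ and $b_{v,j}$. Then $n\le NB^\ell$ is polynomial in $N$.

For $f\in\mathbb R^n$ we put $\xi_{v,j}=-\langle h_{v,2j-1},f\rangle$ and $\zeta_{v,j}=\langle h_{v,2j},f\rangle$. We orient the edges arbitrarily and define

$$A(f)=\frac16\sum_{j=1}^\ell\ \sum_{\text{edges }(v,v')}(\xi_{v,j}-\zeta_{v',j})^2,\qquad\Phi(y)=\|\varphi-y\|^2+tA(\varphi-y).$$

The degrees are at most three and the $h_{v,j}$ are orthonormal, so $0\le A(f)\le\|f\|^2$. Hence the matrix of $\Phi$ is admissible, and it can be formed in polynomial time.

In case (a) we take $y=x^\circ$ on the ladders of one part of the bipartition, and $y=\sum_{j\text{ even}}b_{v,j}$ on those of the other part. Then $y\in\mathbb Y(k,n)$ by (2.1). On the two kinds of ladder, $\varphi-y$ equals

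$$\sum_{j\text{ even}}h_{v,j}\qquad\text{and}\qquad-\sum_{j\text{ odd}}h_{v,j}-\sum_{j=1}^{2\ell}(b_{v,j}-h_{v,j}),$$

so $(\xi_{v,j},\zeta_{v,j})$ is $(0,1)$ and $(1,0)$, respectively. The square belonging to an edge is one if the edge is uncut, and zero otherwise. By Lemma 4,

$$\Gamma\le V:=N\ell(1+2\eta^2)+t\ell U/6\le2N\ell.\tag{5.1}$$

In case (b), let $y\in\mathbb Y(K,n)$ with $K\le t\varepsilon N\ell/48$, and let $f=\varphi-y$. We form $f_0$ by adding one vector for each rung on which $y$ is monotonic, namely $h_{v,2j}$ if $y$ is increasing there and $-h_{v,2j-1}$ otherwise. Then $\|f_0\|^2\ge N\ell-K$, and (4.2) gives $\langle f-f_0,f_0\rangle\ge0$. Therefore

$$\Phi(y)\ge\|f_0\|^2+\|f-f_0\|^2+tA(f_0)-2t\|f_0\|\,\|f-f_0\|\ge(1-t^2)\|f_0\|^2+tA(f_0).$$

For each $j$, the directions of $y$ on the $j$th rungs define a partial bipartition of the vertices. Any completion of it leaves at least $U+\varepsilon N$ edges uncut, and each unassigned vertex meets at most three of them. Hence $6A(f_0)\ge\ell(U+\varepsilon N)-3K$, and we deduce

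$$\Phi(y)-V\ge N\ell\big(t\varepsilon/6-t^2-2\eta^2\big)-2K\ge t\varepsilon N\ell/24.\tag{5.2}$$

We have $\log(en/k)\le\ell\log(eB)$. Thus we can fix $c<t\varepsilon/48$ so small that $k+ck\log(en/k)\le t\varepsilon N\ell/48$ for all large $N$. By (5.1) and (5.2), a solution of the stated task satisfies $\Phi(y)\le(1+c)V$ in case (a) and $\Phi(y)>(1+c)V$ in case (b). It therefore distinguishes the two cases. $\square$

## 6. CONCLUDING REMARKS

When $\kappa=1$, the distance function is the sum of squares, and the optimal value is attained in polynomial time with $k$ sections. For every fixed $\kappa>1$, a factor of order $\log(en/k)$ in the number of sections is sufficient by Theorem 1. It is also necessary in the worst case, in the two senses of Theorems 2 and 4. This logarithm has no counterpart in the bound $O(\kappa k)$ for sparse approximation. It comes from the harmonic sum in Lemma 1, and Lemma 4 shows why it cannot be avoided.

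The constants in Algorithm 2 were chosen to shorten the proofs. They are far too large to be recommended in practice, and no numerical experiments are reported.

Two questions remain open. We have proved that the factor $\kappa$ in (1.4) is necessary only for methods based on evaluations, and not for explicitly given quadratic functions. Also, we have not determined the best approximation factor when the number of sections is a fixed multiple of $k$ greater than one.

## APPENDIX. DISTANCE FUNCTIONS OF SHORT RANGE

The functions of §§4 and 5 couple distant components. If the coupling has bounded range, as for autoregressive errors of fixed order, then a routine discretization needs far fewer sections than Theorem 1. Its cost is exponential in the range.

**Proposition.** *Let $\Phi\in\mathbb F(\kappa)$ be given as a sum of $n$ terms, each depending on at most $b+1$ adjacent components, where $b\ge1$. Then a vector $y\in\mathbb Y(k+2,n)$ with $\Phi(y)\le\Gamma$ can be found by $(\kappa n)^{O(b)}$ operations and evaluations of the terms, together with one gradient.*

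*Proof.* Let $\gamma$ be the least sum of squares on $\mathbb Y(k,n)$. If $\gamma=0$, we return $\varphi$. Otherwise (1.2) and (1.3) give $\gamma\le\Gamma\le\kappa\gamma$ and $|y_i^*-\varphi_i|\le\sqrt{\kappa\gamma}$.

Rounding the components of $y^*$ down to multiples of $\tau=\sqrt\gamma/(3\kappa^2n^{3/2})$ preserves (1.1), and it moves $y^*$ by at most $\sqrt\Gamma/(3\kappa^2n)$. Since $\Phi\ge0$, condition (1.2) implies $\|\nabla\Phi(y^*)\|^2\le4\kappa\Gamma$. Hence, by (1.2) again, the rounded vector satisfies (3.3).

Each component of this vector lies in a known set of $O(\kappa^{5/2}n^{3/2})$ values. The best feasible vector with components in these sets is found by dynamic programming, the state being the current section number and the last $b$ components. We apply the change of Step 3 of Algorithm 2 to it, which gives (3.4). This alters only two adjacent signs in (1.1), so it adds at most two sign changes. $\square$
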